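\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,tcolorbox}

\newtheorem*{thm*}{Theorem}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}

\newcommand{\Arr}{\operatorname{Arr}}
\newcommand{\keep}{\mathsf{keep}}

\title{Unanimous Normal Pairs on $q$ Truth Values Need $\Theta(q^2)$ Judges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}

\begin{abstract}
With two truth values, the classification of \emph{normal pairs} shows that the Arrovian rules of a symbol-complete agenda can be read off from juries of three judges. We ask ``how large a jury must we examine if there are $q$ truth values?'' For symbol-complete agendas and rules in normal form (one unanimous function applied to every proposition), the answer has order $q^2$. For every $q\ge 47$ we construct two agendas that have the same such rules for all juries of fewer than $(q-30)^2/96$ judges, but not for all juries. Conversely, two agendas that agree on $q^2$ judges agree on any number. It follows that $\Theta(q^2)$ is the arity needed to generate all idempotent primitive positive clones on $q$ elements. We also show that the six classes of the two-valued classification grow to doubly exponentially many.
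\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In \cite{zhang}, Zhang treats Arrow's Theorem as a classification and finds its analogue for \emph{symbol-complete} agendas, those in which the judges vote on every logical symbol as well as on some compound propositions. He first puts an Arrovian rule in \emph{normal form}, where a single function $f$ aggregates every proposition. Consistency then says that $f$ commutes with each compound proposition $g$. He classifies the resulting \emph{normal pairs} $(g,f)$ and finds, trivial cases aside, only AND, OR and XOR; see also Dokow and Holzman \cite{dh09}. One consequence is that large juries bring nothing new. If we know which rules in normal form an agenda admits for three judges, then we know which it admits for any number.

Judges often have more than two options, and many-valued judgment aggregation has a literature of its own \cite{pauly,dh10,epz,sx}. How much of the classification can survive with $q$ truth values? The known results suggest that small juries might still be enough. To decide whether a non-dictatorial rule exists, it suffices to look at a small number of judges \cite{sx,kkl}, at most $\max(3,q)$ for rules in normal form. A conjecture of Burris and Willard \cite{bw} in universal algebra would imply that $q$ judges determine \emph{all} the rules in normal form when $q\ge3$.

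We show that the right order is $q^2$.

\begin{thm*}[Theorem~\ref{thm:main}, paraphrased]
Consider symbol-complete agendas with $q$ truth values, and Arrovian rules in normal form.
\begin{itemize}
\item For $q\ge47$, there are two agendas on two symbols, differing in one proposition, that admit the same rules for every jury of fewer than $(q-30)^2/96$ judges, and different rules for some larger jury.
\item For every $q$, two agendas that admit the same rules for $q^2$ judges admit the same rules for every jury.
\end{itemize}
\end{thm*}

Two examples show the change of scale.
\begin{itemize}
\item With two truth values, two judges aggregating in normal form on $\{P,Q,P\oplus Q\}$ or on $\{P,Q,\neg(P\wedge Q)\}$ must appoint a dictator. Three judges can tell these agendas apart, since they may use parity on the first. No pair of agendas needs a fourth judge.
\item With $1000$ truth values, there are two agendas that no jury of $10{,}000$ judges can tell apart in this way, although a jury of $10{,}005$ can. No pair of agendas needs more than a million judges.
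\end{itemize}

The main contribution is the construction behind the lower bound. We seat the judges in a grid and design a rule that is inconsistent with one proposition only when two premises are judged in patterns running across each other. This takes quadratically many judges. The more delicate task is to exclude \emph{every} other rule that might expose the proposition with fewer judges, while spending only linearly many truth values.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:setup} proves the upper bound and a lemma that lets us work with several sets of truth values at once. Section~\ref{sec:main} gives the construction. Section~\ref{sec:compare} relates our results to earlier work and draws consequences for rules outside normal form, for clones, and for the number of classes in a classification. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries and Definitions}
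\label{sec:prelim}

\subsection{Agendas with $q$ Truth Values}

Fix a set $A$ of $q\ge2$ truth values. A \emph{symbol-complete agenda} consists of symbols $P_1,\dots,P_m$ and a finite set $G$ of \emph{compound propositions}, which are functions $g\colon A^m\to A$. We refer to the agenda by $G$. A \emph{judgment} is an assignment of values to the symbols. A \emph{profile} of $n$ judges is a matrix $M\in A^{m\times n}$ whose columns are their judgments.

A function $f\colon A^n\to A$ is \emph{unanimous} if $f(a,\dots,a)=a$ for all $a$. A \emph{rule} consists of unanimous functions $f_1,\dots,f_m$ for the symbols and $f_g$ for each $g\in G$, all from $A^n$ to $A$. Thus our rules are unanimity-preserving and propositionally independent by definition. A rule is \emph{consistent at $M$} if for every $g\in G$,
\[
f_g\bigl(g(\mathrm{col}_1M),\dots,g(\mathrm{col}_nM)\bigr)
=g\bigl(f_1(\mathrm{row}_1M),\dots,f_m(\mathrm{row}_mM)\bigr).
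\]
It is \emph{Arrovian} if it is consistent at every profile.

\subsection{Normal Form}

A rule is in \emph{normal form} if all its functions equal one function $f$. With two truth values this can be arranged on any symbol-connected agenda by negating propositions \cite[Corollary 3.5]{zhang}. With more values it is an assumption.

We say that $g\colon A^m\to A$ and $f\colon A^n\to A$ \emph{commute} if the equation above holds for all $M$ with $f$ in place of $f_g,f_1,\dots,f_m$. Once constants are excluded and irrelevant arguments deleted, commuting pairs are the normal pairs of \cite{zhang}. We write $\Arr_n(G)$ for the set of unanimous $f\colon A^n\to A$ that commute with every $g\in G$, and $\Arr(G)=\bigcup_n\Arr_n(G)$. These are the Arrovian rules in normal form.

An $N$-ary \emph{minor} of $f$ is a function
\[
(y_1,\dots,y_N)\mapsto f(y_{\kappa(1)},\dots,y_{\kappa(n)}),
\qquad \kappa\colon[n]\to[N].
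\]
A function $g$ commutes with all $N$-ary minors of $f$ exactly when $g$ and $f$ commute on all matrices with at most $N$ distinct columns. In particular, $\Arr(G)$ is closed under minors. Adding or deleting irrelevant arguments does not affect commutation.

When a proposition is applied to vectors indexed by the judges, it is applied coordinatewise. For example, a binary $g$ commutes with $f$ if $f(g(x,y))=g(f(x),f(y))$ for all $x,y\in A^n$.

\subsection{Two Truth Values}

Let $q=2$. By \cite[Theorem 4.6]{zhang}, if two commuting functions each have at least two relevant arguments, then on those arguments they are both AND, both OR, or each XOR up to negation. This leaves six possibilities for $\Arr(G)$:
\begin{itemize}
\item all unanimous functions, or those that commute with negation;
\item the ANDs, or the ORs, of nonempty sets of judges;
\item the XORs of odd sets of judges, or only the dictatorships.
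\end{itemize}
AND, OR, majority and parity on three judges distinguish all six. Two judges do not distinguish the last two.

\subsection{The Main Question}

Let $J(q)$ be the least $N$ such that, for all symbol-complete agendas $G$ and $H$ with truth values in $A$,
\[
\Arr_N(G)=\Arr_N(H)\quad\Longrightarrow\quad\Arr(G)=\Arr(H).
\]
We have just seen that $J(2)=3$.

\begin{tcolorbox}
How fast does $J(q)$ grow?
\end{tcolorbox}

\section{Setting up the Main Problem}
\label{sec:setup}

We begin with the upper bound, which tells us what a construction should aim for. It rests on a simple fact about graphs.

\begin{lem}
\label{lem:flow}
Let $\Gamma$ be a bipartite graph with at most $L$ vertices, none isolated. There is a map $\nu$ sending each vertex to a neighbor, such that $\nu^L(u)=\nu^{L+1}(v)$ whenever $u$ and $v$ are adjacent.
\end{lem}

\begin{proof}
Choose an edge $e$ in each component. Let $\nu$ swap the ends of $e$ and move every other vertex of the component one step closer to $e$. If $u$ and $v$ are adjacent, then $\nu^L(u)$ and $\nu^{L+1}(v)$ are ends of the same chosen edge. They lie on the same side of $\Gamma$, so they are equal.
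\end{proof}

The next result does not need normal form.

\begin{prop}
\label{prop:upper}
If a rule on a symbol-complete agenda is consistent at every profile with at most $q^2$ distinct judgments, then it is Arrovian.
\end{prop}

\begin{proof}
Fix $g\in G$ and write $F(M)=f_g(g(\mathrm{col}_1M),\dots,g(\mathrm{col}_nM))$. Let $x$ be row $i$ of a profile $M$, let $a=f_i(x)$, and let $M'$ be $M$ with this row replaced by $(a,\dots,a)$. It suffices to prove $F(M)=F(M')$. Indeed, after doing this to each row in turn, every column equals $(f_1(\mathrm{row}_1M),\dots,f_m(\mathrm{row}_mM))$, and unanimity of $f_g$ gives consistency at $M$.

Write $(z;\xi)$ for the column with $\xi$ in position $i$ and $z\in A^{m-1}$ elsewhere. For each $\xi\in A$, define a bipartite graph $\Gamma_\xi$ on two copies of $A$: for every $z$, join the left copy of $g(z;\xi)$ to the right copy of $g(z;a)$. Label each edge with one $z$ that produces it, and discard isolated vertices. Let $\nu_\xi$ be given by Lemma~\ref{lem:flow}, with $L=2q$.

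A \emph{state} is a vector $w=(w_1,\dots,w_n)$ in which $w_j$ is a vertex of $\Gamma_{x_j}$, and either all $w_j$ are on the left or all are on the right. Setting $\nu(w)_j=\nu_{x_j}(w_j)$ gives another state. We apply $f_g$ to a state by forgetting the side.

We claim that $f_g(w)=f_g(\nu(w))$. Let $z_j$ be the label of the edge of $\Gamma_{x_j}$ between $w_j$ and $\nu(w)_j$. Let $K$ be the profile with columns $(z_j;x_j)$, and $K'$ the profile with columns $(z_j;a)$. In both, column $j$ is determined by $(x_j,w_j)$, so there are at most $q^2$ distinct columns. The rule is therefore consistent at $K$ and at $K'$. These profiles have the same aggregated values on all symbols, because $f_i(x)=a=f_i(a,\dots,a)$. Hence $F(K)=F(K')$. Applying $g$ to the columns of $K$ and $K'$ gives $w$ and $\nu(w)$ in some order, which proves the claim.

Finally, applying $g$ to the columns of $M$ and $M'$ gives a left state $u$ and a right state $v$, with $u_j$ adjacent to $v_j$ for all $j$. So $\nu^L(u)=\nu^{L+1}(v)$, and the claim gives $F(M)=f_g(u)=f_g(v)=F(M')$.
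\end{proof}

\begin{cor}
\label{cor:upper}
A function that commutes with every $q^2$-ary minor of a unanimous function $f$ also commutes with $f$. Consequently $J(q)\le q^2$.
\end{cor}

\begin{proof}
The first statement is Proposition~\ref{prop:upper} in normal form. Suppose that $\Arr_{q^2}(G)=\Arr_{q^2}(H)$ and $f\in\Arr(G)$. Then all $q^2$-ary minors of $f$ lie in $\Arr(H)$, so $f\in\Arr(H)$. The other inclusion is symmetric.
\end{proof}

For the lower bound it is convenient to use several sets of truth values and merge them afterwards. Fix $n$. By an \emph{algebra} we mean a finite nonempty set with one unanimous $n$-ary function. Products, subalgebras and homomorphisms have their usual meanings.

Let $D_1,\dots,D_r$ be pairwise disjoint algebras, which we call \emph{sorts}, and put
\[
A=D_1\cup\dots\cup D_r\cup\{\infty\},
\]
where $\infty$ is a new element. Let $f\colon A^n\to A$ agree with the function of $D_k$ on each $D_k^n$, and equal $\infty$ elsewhere. If $h$ maps a sort, or a product of two sorts, into a sort, let $\tilde h$ be its extension to $A$ or $A^2$ by the value $\infty$. The \emph{merged agenda} $G$ has two symbols and the following compound propositions:
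\begin{itemize}
\item $\tilde h(P_1)$, for every homomorphism $h$ from a sort to a sort;
\item $c_k(P_1,P_2)$ for $k\in[r]$, where $c_k(u,v)=u$ if $v\in D_k$ and $c_k(u,v)=\infty$ otherwise.
\end{itemize}
Adjoining an absorbing element is a standard device, as is the encoding of a relation by its coordinate maps that we use next (see e.g.\ \cite{fms}).

\begin{lem}
\label{lem:merge}
We have $f\in\Arr_n(G)$. Moreover, every $f'\in\Arr_N(G)$ without irrelevant judges has the following properties.
\begin{enumerate}
\item For each $k$, we have $f'(v)\in D_k$ if and only if $v\in D_k^N$.
\item If a subalgebra $\rho$ of $D_k\times D_l$ is isomorphic to a sort, then $\rho$ is closed under coordinatewise application of $f'$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $f$ is unanimous. Let $h$ be a homomorphism with domain $D_k$. If $v\in D_k^n$, then $f(\tilde h(v))=\tilde h(f(v))$ and $f(c_k(u,v))=f(u)=c_k(f(u),f(v))$. If $v\notin D_k^n$, then $f(v)\notin D_k$, while $\tilde h(v)$ and $c_k(u,v)$ each have an entry $\infty$. Both sides of both commutation equations then equal $\infty$. So $f\in\Arr_n(G)$.

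For (1), choose $o\in D_1$ and let $\chi_k(v)=c_k(o,v)$. Since $f'$ is unanimous and commutes with $c_k$, it commutes with $\chi_k$. In particular it preserves $\{o,\infty\}$, the set of fixed points of $\chi_1$. On this set $c_1$ is AND, with $o$ meaning true.

For $I\subseteq[N]$, let $e_I$ equal $o$ on $I$ and $\infty$ elsewhere. Commutation with AND says that $f'(e_{I\cap I'})=o$ if and only if $f'(e_I)=f'(e_{I'})=o$. Also $f'(e_{[N]})=o$. So the sets $I$ with $f'(e_I)=o$ are exactly the supersets of one set $I_0$. For all $u\in A^N$ we have
\[
f'(u)=c_1(f'(u),o)=f'(c_1(u,e_{I_0})),
\]
and the right side does not depend on judges outside $I_0$. Hence $I_0=[N]$. Now $f'(v)\in D_k$ if and only if $f'(\chi_k(v))=o$, which holds if and only if $v\in D_k^N$.

For (2), write $\rho=\{(h_1(d),h_2(d)):d\in D\}$, where $D$ is a sort and $h_1,h_2$ are homomorphisms. Any $N$ pairs in $\rho$ come from a vector $d\in D^N$. Applying $f'$ to them gives $(h_1(f'(d)),h_2(f'(d)))\in\rho$, because $f'(d)\in D$ and $f'$ commutes with $\tilde h_1$ and $\tilde h_2$.
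\end{proof}

\section{The Main Theorem}
\label{sec:main}

Fix $s,t\ge2$ and disjoint sets $X$ and $Y$ with $|X|=s$ and $|Y|=t$. There are $n=st+1$ judges: a \emph{chair}, indexed by $0$, and a judge $(i,j)$ on \emph{bench} $i\in[s]$ in \emph{seat} $j\in[t]$. We say that a vector $w$ indexed by the judges
\begin{itemize}
\item \emph{lists $X$ by benches} if $w_{(i,j)}=\sigma(i)$ for all $i,j$, for some bijection $\sigma\colon[s]\to X$;
\item \emph{lists $Y$ by seats} if $w_{(i,j)}=\tau(j)$ for all $i,j$, for some bijection $\tau\colon[t]\to Y$;
\item \emph{marks a bench} if it equals $\star$ on one whole bench and $\bot$ on all other benches.
\end{itemize}
None of these conditions restricts $w_0$. Here and below, $\top,\bot,\star,\keep$ are new elements.

We define four algebras. The first two hold the values of two premises:
\begin{align*}
B&=Y\cup\{\top\}, &
f_B(y)&=\begin{cases}
\top&\text{if $y$ lists $Y$ by seats,}\\
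y_0&\text{otherwise;}
\end{cases}\\
C&=X\cup\{\keep,\bot\}, &
f_C(x)&=\begin{cases}
x_0&\text{if $x$ is constant,}\\
x_0&\text{if $x_0=\keep$ and $x$ lists $X$ by benches,}\\
\bot&\text{otherwise.}
\end{cases}
\end{align*}
The third holds the values of a conclusion, and the fourth is auxiliary:
\begin{align*}
W&=B\cup X\cup\{\bot\}, &
f_W(w)&=\begin{cases}
f_B(w)&\text{if $w\in B^n$,}\\
w_0&\text{if $w$ is constant,}\\
w_0&\text{if $w_0\in B$ and $w$ lists $X$ by benches,}\\
\bot&\text{otherwise;}
\end{cases}\\
V&=B\cup\{\star,\bot\}, &
f_V(v)&=\begin{cases}
f_B(v)&\text{if $v\in B^n$,}\\
v_0&\text{if $v$ is constant,}\\
v_0&\text{if $v_0\in B$ and $v$ marks a bench,}\\
\bot&\text{otherwise.}
\end{cases}
\end{align*}
Since $t\ge2$, the function $f_B$ is unanimous. So the cases agree where they overlap, and all four functions are unanimous.

The conclusion is the proposition $g\colon C\times B\to W$ given by
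\[
g(x,y)=\begin{cases}y&\text{if $x=\keep$,}\\ x&\text{otherwise.}\end{cases}
\]
Let $\pi\colon W\to C$ send $B$ to $\keep$ and fix the other elements, and put
\[
R=\{(w,y)\in W\times B: w\notin B\text{ or }w=y\}.
\]
For all $x\in C$, $y\in B$ and $w\in W$, we then have
\begin{equation}
\label{eq:graph}
g(x,y)=w\quad\Longleftrightarrow\quad \pi(w)=x\ \text{ and }\ (w,y)\in R.
\end{equation}

\begin{lem}
\label{lem:fail}
The map $\pi$ is a homomorphism. For $x\in C^n$ and $y\in B^n$, we have
\[
f_W(g(x,y))\ne g(f_C(x),f_B(y))
\]
if and only if $x_0=\keep$, $y_0\ne\top$, $x$ lists $X$ by benches, and $y$ lists $Y$ by seats.
\end{lem}

\begin{proof}
If $w\in B^n$, then $\pi(f_W(w))=\keep=f_C(\pi(w))$. If $w\notin B^n$, then $w$ falls in the second, third or fourth case of $f_W$ exactly when $\pi(w)$ falls in the first, second or third case of $f_C$, respectively. In each case $\pi(f_W(w))=f_C(\pi(w))$.

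Now let $w=g(x,y)$. Then $\pi(w)=x$, so $\pi(f_W(w))=f_C(x)$. If $f_C(x)\ne\keep$, both sides of the displayed inequality equal $f_C(x)$. If $x$ is constantly $\keep$, then $w=y$ and both sides equal $f_B(y)$. In the remaining case, $x_0=\keep$ and $x$ lists $X$ by benches. The left side is then $w_0=y_0$ and the right side is $f_B(y)$. They differ exactly when $y$ lists $Y$ by seats and $y_0\ne\top$.
\end{proof}

So this particular rule fails only on profiles containing all $st$ pairs in $X\times Y$. We want the same to be true of every rule that our agenda allows. By \eqref{eq:graph}, it is enough to make such rules commute with $\pi$ and preserve each of the relations $R\setminus\{(\xi,\eta)\}$ with $(\xi,\eta)\in X\times Y$. We cannot afford these relations as sorts, since each has more than $st$ elements. Instead we factor them through $V$.

Let $\Delta=\{(y,y):y\in B\}$. For $\xi\in X$ and $\eta\in Y$, define
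\begin{align*}
Q_\xi&=\Delta\cup\{(\xi,\star)\}\cup\bigl((X\setminus\{\xi\})\times\{\bot\}\bigr)\cup\bigl(\{\bot\}\times V\bigr)
&&\subseteq W\times V,\\
S_\eta&=\Delta\cup\bigl(\{\star\}\times(B\setminus\{\eta\})\bigr)\cup\bigl(\{\bot\}\times B\bigr)
&&\subseteq V\times B.
\end{align*}

\begin{lem}
\label{lem:factor}
These relations have the following properties.
\begin{enumerate}
\item A pair $(w,y)$ lies in $R\setminus\{(\xi,\eta)\}$ if and only if there is $v\in V$ with $(w,v)\in Q_\xi$ and $(v,y)\in S_\eta$.
\item Each $Q_\xi$ is a subalgebra of $W\times V$, and each $S_\eta$ is a subalgebra of $V\times B$.
\item The algebras $Q_\xi$ are all isomorphic, and so are the algebras $S_\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) If $w\in B$, then $v=w$ is forced, and $S_\eta$ allows only $y=w$. If $w=\xi$, then $v=\star$ is forced, and $S_\eta$ allows exactly the $y\ne\eta$. For any other $w$ we may take $v=\bot$, which allows every $y$.

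(2) Suppose the vectors $w$ and $v$ are coordinatewise in $Q_\xi$. If $f_W(w)=\bot$, then $(f_W(w),f_V(v))\in\{\bot\}\times V\subseteq Q_\xi$. Otherwise there are three cases.
\begin{itemize}
\item If $w\in B^n$, then $v=w$ and the aggregated pair lies in $\Delta$.
\item If $w$ is constant with value in $X$, then $v$ is constant too, and the aggregated pair is $(w_0,v_0)\in Q_\xi$.
\item If $w_0\in B$ and $w$ lists $X$ by benches, then $v_0=w_0$, and $v$ marks the bench on which $w$ equals $\xi$. The aggregated pair is $(w_0,w_0)\in\Delta$.
\end{itemize}
Next suppose $v$ and $y$ are coordinatewise in $S_\eta$. If $f_V(v)=\bot$, the aggregated pair lies in $\{\bot\}\times B\subseteq S_\eta$. Otherwise there are again three cases.
\begin{itemize}
\item If $v\in B^n$, then $y=v$ and the aggregated pair lies in $\Delta$.
\item If $v$ is constantly $\star$, then $y_0\ne\eta$. As $f_B(y)\in\{y_0,\top\}$, the aggregated pair lies in $\{\star\}\times(B\setminus\{\eta\})$.
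\item If $v_0\in B$ and $v$ marks a bench, then $y$ avoids $\eta$ on that whole bench. So $y$ does not list $Y$ by seats, and $f_B(y)=y_0=v_0=f_V(v)$.
\end{itemize}

(3) A permutation of $X$, extended by the identity, is an automorphism of $W$. Applied to the first coordinate, a suitable one carries $Q_\xi$ to any $Q_{\xi'}$. Likewise a permutation of $Y$ extends to automorphisms of $V$ and $B$. Applied to both coordinates, a suitable one carries $S_\eta$ to any $S_{\eta'}$.
\end{proof}

By part (3), two more sorts of linear size take care of all $st$ relations.

\begin{prop}
\label{prop:lower}
Let $s,t\ge2$ and $q\ge3s+8t+15$. There are symbol-complete agendas $G$ and $H=G\cup\{\tilde g\}$, with $q$ truth values and two symbols, such that
\[
\Arr_N(G)=\Arr_N(H)\ \text{ for all }N<st,
\qquad
\Arr_{st+1}(G)\ne\Arr_{st+1}(H).
\]
\end{prop}

\begin{proof}
Take as sorts disjoint copies of $B$, $C$, $W$, $V$, one $Q_\xi$ and one $S_\eta$. Their sizes are
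\[
t+1,\quad s+2,\quad s+t+2,\quad t+3,\quad s+2t+4,\quad 3t+2,
\]
with sum $3s+8t+14$. Add one-element sorts until the total is $q-1$. We regard $g$, $\pi$ and the relations above as defined on the appropriate copies. Let $A$, $f$ and the merged agenda $G$ be as in Section~\ref{sec:setup}, and obtain $H$ by adding $\tilde g(P_1,P_2)$. By Lemma~\ref{lem:merge}, $f\in\Arr_{st+1}(G)$. By Lemma~\ref{lem:fail}, $f$ does not commute with $\tilde g$.

Now let $f'\in\Arr_N(G)$ with $N<st$. We must show that $f'(\tilde g(x,y))=\tilde g(f'(x),f'(y))$ for all $x,y\in A^N$. After deleting irrelevant judges, we may apply Lemma~\ref{lem:merge} to $f'$.

Suppose first that $x\notin C^N$ or $y\notin B^N$. Then $f'(x)\notin C$ or $f'(y)\notin B$, so the right side is $\infty$. The vector $\tilde g(x,y)$ has an entry $\infty$, so the left side lies in no sort and is also $\infty$.

Suppose now that $x\in C^N$ and $y\in B^N$. Since $N<st$, some pair $(\xi,\eta)\in X\times Y$ is not among the pairs $(x_l,y_l)$, $l\in[N]$. Let $w=g(x,y)$. By \eqref{eq:graph}, $\pi(w)=x$ and each $(w_l,y_l)$ lies in $R$. It is not $(\xi,\eta)$, since $w_l=\xi$ implies $x_l=\xi$. So Lemma~\ref{lem:factor}(1) gives $v\in V^N$ with $(w_l,v_l)\in Q_\xi$ and $(v_l,y_l)\in S_\eta$ for all $l$.

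Both relations are subalgebras isomorphic to sorts, so Lemma~\ref{lem:merge}(2) gives
\[
(f'(w),f'(v))\in Q_\xi,\qquad (f'(v),f'(y))\in S_\eta.
\]
Hence $(f'(w),f'(y))\in R$, by Lemma~\ref{lem:factor}(1) again. Also $\pi(f'(w))=f'(x)$, because $\tilde\pi\in G$. By \eqref{eq:graph}, $f'(w)=g(f'(x),f'(y))$, as required.
\end{proof}

The two bounds together answer our question.

\begin{thm}
\label{thm:main}
For all $q\ge2$ we have $J(q)\le q^2$, and for all $q\ge47$ we have
\[
J(q)\ \ge\ \Bigl\lfloor\frac{q-15}{6}\Bigr\rfloor\Bigl\lfloor\frac{q-15}{16}\Bigr\rfloor\ \ge\ \frac{(q-30)^2}{96}.
\]
The lower bound is witnessed by two symbol-complete agendas on two symbols that differ in one proposition.
\end{thm}

\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. For the lower bound, let $s$ and $t$ be the two floors. Then $s,t\ge2$ and $3s+8t+15\le q$, so Proposition~\ref{prop:lower} gives $J(q)\ge st$. Finally, $s\ge(q-20)/6$ and $t\ge(q-30)/16$.
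\end{proof}

For $q=1000$ we get $s=164$, $t=61$ and $st=10{,}004$, which is the second example of the introduction.

\section{Comparison with Existing Literature}
\label{sec:compare}

\subsection{Reductions to Small Juries}

Several results reduce the \emph{existence} of a nontrivial rule to a small jury, for agendas that need not be symbol-complete. Szegedy and Xu \cite{sx} do this for unanimous rules. Kirousis, Kolaitis and Livieratos \cite{kkl} show that three judges suffice for rules that always return a value held by some judge. Filmus \cite{filmus} drops unanimity and reduces a broad notion of triviality to two judges. In normal form, Rosenberg's description of minimal clones \cite{rosenberg} shows that a non-dictatorial Arrovian rule, if there is one, can be found with at most $\max(3,q)$ judges. Theorem~\ref{thm:main} shows that determining all rules in normal form takes juries of a strictly larger order.

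Our example also shows that Proposition~\ref{prop:upper}, which allows rules outside normal form, is optimal up to a factor of $4+o(1)$.

\begin{cor}
\label{cor:profiles}
For $q\ge6$, there is a symbol-complete agenda with two symbols and one compound proposition, and a rule (not required to be in normal form), such that the rule is not Arrovian but is consistent at every profile with at most $\lfloor(q-2)^2/4\rfloor$ distinct judgments.
\end{cor}

\begin{proof}
Take $s=\lfloor(q-2)/2\rfloor$ and $t=\lceil(q-2)/2\rceil$, so that $st=\lfloor(q-2)^2/4\rfloor$ and $|W|=q$. Let $A=W$, and choose surjections $\alpha\colon A\to C$ and $\beta\colon A\to B$. There is a unanimous $f_1$ with $\alpha(f_1(x))=f_C(\alpha(x))$: use the common value on constant vectors and any suitable preimage on the others. Lift $f_B$ to $f_2$ through $\beta$ in the same way. Aggregate the symbols by $f_1$ and $f_2$, and the proposition $g(\alpha(P_1),\beta(P_2))$ by $f_W$. By Lemma~\ref{lem:fail}, inconsistent profiles exist, and each has $st+1$ distinct judgments.
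\end{proof}

\subsection{Primitive Positive Clones}

For any set $G$ of functions of finitely many arguments on $A$, let $G^*$ be the set of all functions that commute with every member of $G$. The sets $G^*$ are called \emph{centralizer} or \emph{primitive positive} clones. Such a clone $\mathcal C$ satisfies $\mathcal C=\mathcal C^{**}$, and is \emph{generated} by a subset $\mathcal F$ if $\mathcal C=\mathcal F^{**}$, or equivalently $\mathcal C^*=\mathcal F^*$. It is \emph{idempotent} if all its members are unanimous. Since unanimity means commuting with the constants, each $\Arr(G)$ is an idempotent primitive positive clone.

The closest earlier work is that of Burris and Willard \cite{bw}. They proved that a finite set carries only finitely many primitive positive clones, by bounding the arity needed to generate them. They state that arity $q^q$ suffices, and conjecture that arity $q$ suffices for $q\ge3$. The case $q=3$ is due to Danil'chenko; see \cite{snow,behrisch} for this and for further discussion. For idempotent clones we obtain the true order.

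\begin{cor}
\label{cor:clones}
Every idempotent primitive positive clone on $q$ elements is generated by its members of arity $q^2$. For $q\ge47$, some such clone is not generated by its members of arity less than $(q-30)^2/96$.
\end{cor}

\begin{proof}
A primitive positive clone is closed under minors. If it is idempotent, then by Corollary~\ref{cor:upper} a function that commutes with its $q^2$-ary members commutes with all its members. For the second statement take $\mathcal C=\Arr(G)$ from Proposition~\ref{prop:lower}, with $s,t$ as in Theorem~\ref{thm:main}. The function $\tilde g$ commutes with all members of arity less than $st$, but $\tilde g\notin\mathcal C^*$.
\end{proof}

In particular, for $q>150$ the conjectured arity $q$ is too small even for idempotent clones.

\subsection{The Size of a Classification}

The finiteness theorem of \cite{bw} means that, for each $q$, there is a finite list like the six classes of Section~\ref{sec:prelim}. We show that its length is doubly exponential. The upper bound uses the idea from \cite{bw} of testing the kernel of one function against the other, one argument at a time. We apply that test in both directions, which leaves only $q\times q$ matrices to consider.

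\begin{thm}
\label{thm:count}
Let $q\ge5$ and $k=\lfloor(q-1)/2\rfloor$. There are at least $2^{\binom{q-1}{k}}$ different sets $\Arr(G)$, and at most $2^{2^{q^4+2}}$ primitive positive clones on $A$.
\end{thm}

\begin{proof}
Fix $o\in A$. For each $k$-subset $S=\{a_1,\dots,a_k\}$ of $A\setminus\{o\}$, choose a surjection $g_S\colon A^k\to S$ whose value depends only on which arguments equal $o$. Let $f_S\colon A^k\to A$ return its first argument, except that $f_S(a_1,\dots,a_k)=a_2$. This function is unanimous.

For any two such sets $S,S'$ and any matrix $M$, applying $f_{S'}$ to the rows and then $g_S$ gives $g_S(\mathrm{col}_1M)$. The other order gives the same value unless $g_S$ maps the columns to the exceptional tuple of $f_{S'}$. This is possible exactly when $S=S'$. So $g_S$ and $f_{S'}$ commute if and only if $S\ne S'$. Different sets $G$ of functions $g_S$ therefore have different $\Arr(G)$, which proves the lower bound.

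For the upper bound, attach three sets to each function $h\colon A^m\to A$.
\begin{itemize}
\item $T(h)$ contains, for each position $i\in[m]$, the relation
\[
\{(a,a',h(z;a),h(z;a')): a,a'\in A,\ z\in A^{m-1}\},
\]
where $a$ and $a'$ are placed in position $i$.
\item $U(h)$ consists of the relations $\theta\subseteq A^4$ for which there are vectors $x,x',u,u'\in A^m$, coordinatewise in $\theta$, with $h(x)=h(x')$ and $h(u)\ne h(u')$.
\item $E(h)$ consists of the $(K,y,x,c)\in A^{q\times q}\times A^q\times A^q\times A$ for which some $q$-ary minor of $h$ maps the columns of $K$ to the entries of $y$, and maps $x$ to $c$.
\end{itemize}
We claim that $g$ and $f$ fail to commute if and only if one of the following holds:
\begin{enumerate}
\item $T(g)\cap U(f)\ne\emptyset$;
\item $U(g)\cap T(f)\ne\emptyset$;
\item there are $(K,y,x,c)\in E(g)$ and $(K^{\mathsf T},x,y,c')\in E(f)$ with $c\ne c'$.
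\end{enumerate}
Condition (1) says exactly that, in some matrix, replacing one row by a vector with the same $f$-value changes $f(g(\text{columns}))$. Such a replacement cannot change $g(f(\text{rows}))$, so (1) prevents commutation. Condition (2) is the same statement for columns. Condition (3) exhibits two minors that do not commute.

Conversely, suppose that (1) and (2) fail and that $g$ and $f$ do not commute on $M$. The replacements just described then preserve both sides of the equation. Replace each row by the first row with the same $f$-value. In the result, replace each column by the first column with the same $g$-value; equal rows stay equal. We obtain a matrix on which commutation fails, with at most $q$ distinct rows and at most $q$ distinct columns. Its entries have the form $K_{\rho(i),\kappa(j)}$ for some $K\in A^{q\times q}$ and maps $\rho,\kappa$ into $[q]$. The minors of $g$ and $f$ given by $\rho$ and $\kappa$ do not commute on $K$, which gives (3).

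By the claim, $G^*$ is determined by the three unions of $T(g)$, $U(g)$ and $E(g)$ over $g\in G$. These are subsets of fixed sets of total size $2\cdot2^{q^4}+q^{(q+1)^2}\le2^{q^4+2}$.
\end{proof}

\section{Conclusion and Future Direction}
\label{sec:conclusion}

The two-valued classification of normal pairs is short, and it is visible on three judges. With $q$ truth values, a classification of Arrovian rules in normal form still exists, but it has doubly exponentially many classes, and it takes on the order of $q^2$ judges to distinguish them.

We have not determined the leading constants. Our bounds place $J(q)/q^2$ between $1/96-o(1)$ and $1$. For the number of distinct judgments in Proposition~\ref{prop:upper}, the constant lies between $1/4$ and $1$. In Theorem~\ref{thm:count}, the double logarithm of the number of classes lies between $q-O(\log q)$ and $q^4+2$.

Finally, Proposition~\ref{prop:lower} relies on normal form, which makes one function act on all the sorts. Without that assumption one can still ask how many judges are needed to decide whether every Arrovian rule on an agenda extends to one more proposition. Our construction does not give a lower bound for that question.

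\begin{thebibliography}{99}

\bibitem{behrisch}
M.~Behrisch.
\newblock A note on the Burris--Willard conjecture.
\newblock arXiv preprint, 2020.

\bibitem{bw}
S.~Burris and R.~Willard.
\newblock Finitely many primitive positive clones.
\newblock \emph{Proc. Amer. Math. Soc.}, 101:427--430, 1987.

\bibitem{dh09}
E.~Dokow and R.~Holzman.
\newblock Aggregation of binary evaluations for truth-functional agendas.
\newblock \emph{Social Choice and Welfare}, 32:221--241, 2009.

\bibitem{dh10}
E.~Dokow and R.~Holzman.
\newblock Aggregation of non-binary evaluations.
\newblock \emph{Advances in Applied Mathematics}, 45:487--504, 2010.

\bibitem{epz}
M.~Esteban, A.~Palmigiano, and Z.~Zhao.
\newblock An abstract algebraic logic view on judgment aggregation.
\newblock arXiv:1603.08206, 2016.

\bibitem{fms}
T.~Feder, F.~Madelaine, and I.~A. Stewart.
\newblock Dichotomies for classes of homomorphism problems involving unary functions.
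\newblock \emph{Theoretical Computer Science}, 314:1--43, 2004.

\bibitem{filmus}
Y.~Filmus.
\newblock Aggregation of evaluations without unanimity.
\newblock arXiv:2502.20428, 2025.

\bibitem{kkl}
L.~Kirousis, P.~G. Kolaitis, and J.~Livieratos.
\newblock Aggregation of votes with multiple positions on each issue.
\newblock \emph{ACM Transactions on Economics and Computation}, 7(1), 2019.

\bibitem{pauly}
M.~Pauly and M.~van Hees.
\newblock Logical constraints on judgement aggregation.
\newblock \emph{Journal of Philosophical Logic}, 35:569--585, 2006.

\bibitem{rosenberg}
I.~G. Rosenberg.
\newblock Minimal clones I: the five types.
\newblock In \emph{Lectures in Universal Algebra (Szeged, 1983)}, pages 405--427. North-Holland, 1986.

\bibitem{snow}
J.~W. Snow.
\newblock Generating primitive positive clones.
\newblock \emph{Algebra Universalis}, 44:169--185, 2000.

\bibitem{sx}
M.~Szegedy and Y.~Xu.
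\newblock Impossibility theorems and the universal algebraic toolkit.
\newblock arXiv:1506.01315, 2015.

\bibitem{zhang}
Y.~X. Zhang.
\newblock Applying Fourier analysis to judgment aggregation.
\newblock arXiv:1810.11582, 2018.

\end{thebibliography}

\end{document}
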